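# Which Chatterjee-type correlation coefficients give admissible tests of independence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li (2024) extended Chatterjee's correlation coefficient to a family indexed by a continuous symmetric function $h\ge 0$ that vanishes exactly on the diagonal. Each member yields a permutation test of independence. We ask which of these tests are admissible at a fixed sample size, among tests that use the $X$-sample only through its ordering. When all joint distributions are allowed, the answer is a dichotomy. If $h$ is a metric or is of negative type, the test is admissible at every sample size and level. If $h$ is neither, then at every level the test is dominated for all large sample sizes. We also treat rank tests for continuous data. There the test with $h(y,z)=|y-z|^\gamma$ is always admissible if $\gamma\le 1$, and is dominated for all large sample sizes if $\gamma>1$. Thus no rank test improves uniformly on Chatterjee's test, and its exponent is the largest for which this holds at every sample size.

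## 1 Introduction

A correlation coefficient often serves also as a statistic for testing independence. Since different tests are sensitive to different kinds of dependence, one does not expect a best test. A minimal requirement is admissibility: no competitor should do at least as well under every distribution and better under some. This paper studies that requirement for Chatterjee's coefficient and its extensions.

### 1.1 Chatterjee's coefficient and the Gao–Li family

Sort an i.i.d. sample of $(X,Y)$ by its $X$-values, and let $Y_{[1]},\dots,Y_{[n]}$ be the accompanying $Y$-values. The coefficient of Chatterjee (2021) is large when consecutive $Y_{[i]}$ have close ranks. Gao and Li (2024) replaced the rank difference by a general discrepancy:

$$
\xi_n^{(h,F)}=1-\frac{n\sum_{i=1}^{n-1}h\big(F(Y_{[i]}),F(Y_{[i+1]})\big)}{\sum_{i,j=1}^n h\big(F(Y_i),F(Y_j)\big)}. \tag{1.1}
$$

Here $F$ is a fixed c.d.f. Using the empirical c.d.f. of the $Y_i$ instead gives their rank-based coefficient $\tilde\xi_n^{(h)}$. Without ties, $\tilde\xi_n^{(h)}$ with $h(y,z)=|y-z|$ is Chatterjee's coefficient. Gao and Li proved that the limit of (1.1) lies in $[0,1]$ for every distribution, their normalization property (P1), exactly when $h$ is of negative type.

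### 1.2 Motivation

Gao and Li leave the practical choice of $h$ open. Their simulations favor $|y-z|^3$ as a measure of functional dependence, although it violates (P1). They also point out that the coefficients can be used to test independence. It is then natural to ask which choices of $h$ merely trade power between alternatives, and which give up power for nothing.

We know of no earlier answer even for Chatterjee's test. That test has poor local power against standard alternatives (Cao and Bickel, 2020; Shi et al., 2022), and it looks only at adjacent observations. One might expect that some other rank test is uniformly better.

### 1.3 Our contributions

All competing tests are functions of $(Y_{[1]},\dots,Y_{[n]})$, and $h$ and $F$ satisfy the regularity conditions of Gao and Li. We prove the following.

1. In the model of all joint distributions, the tests based on $\xi_n^{(h,F)}$ and $\tilde\xi_n^{(h)}$ are admissible at every sample size and level if $h$ is a metric or is of negative type.
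2. For every other $h$ and every level, both tests are inadmissible for all large $n$. This covers $|y-z|^3$.
3. For continuous data, Chatterjee's test is admissible among rank tests at every sample size and level. The same holds for $|y-z|^\gamma$ with $0<\gamma<1$.
4. For continuous data, every $\gamma>1$ and every level, the rank test with $|y-z|^\gamma$ is dominated by another rank test for all large $n$.

All comparisons of power are exact, with no asymptotic error term.

**Outline of the paper.** Section 2 defines the tests. Section 3 states the dichotomy, and Section 4 treats continuous data. Section 5 concludes. The proofs are in Appendices A–D.

**Notations.** Write $\mathbf Y=(Y_{[1]},\dots,Y_{[n]})$, with ties among the $X_i$ broken uniformly at random, and $R(y)=\#\{j:Y_j\le y\}$. For a vector $\mathbf z$ of any length, put $S_h(\mathbf z)=\sum_i h(z_i,z_{i+1})$. Let $\mathcal P$ be the set of all laws of $(X,Y)$ with neither variable constant, and $\mathcal P_c$ the subset with continuous marginals.

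## 2 The family of tests

The following conditions of Gao and Li are assumed throughout.

**(C1)** $h:[0,1]^2\to[0,\infty)$ is continuous and symmetric, and $h(y,z)=0$ if and only if $y=z$.

**(C2)** $F:\mathbb R\to(0,1)$ is a continuous, strictly increasing c.d.f.

The denominator of (1.1) does not change when the $Y_i$ are permuted. The permutation test therefore rejects for small values of the numerator.

**Definition 1 (Permutation tests).** For $\alpha\in(0,1)$ and $\mathbf z\in[0,1]^n$, let $c_\alpha(\mathbf z)$ be the least $t$ such that more than $\alpha\, n!$ of the $n!$ permutations of $\mathbf z$ have $S_h\le t$. Consider the test that rejects when

$$S_h(\mathbf z)<c_\alpha(\mathbf z),$$

that is, when the permutation $p$-value is at most $\alpha$. We call it $\phi^{(h,F)}_{n,\alpha}$ when the scores are $z_i=F(Y_{[i]})$, and $\tilde\phi^{(h)}_{n,\alpha}$ when they are $z_i=R(Y_{[i]})/n$.

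**Definition 2 (Admissibility).** A *test* is a Borel function of $\mathbf Y$ with values in $[0,1]$. A *rank test* depends only on the ranks of $\mathbf Y$. A test $\phi'$ *dominates* $\phi$ in a model if

- $\mathbb E_P\phi'\le \mathbb E_P\phi$ for each $P$ in the model under which $X$ and $Y$ are independent,
- $\mathbb E_P\phi'\ge \mathbb E_P\phi$ for each other $P$ in the model,

and at least one inequality is strict. A test is *admissible* if no test dominates it.

**Remark 2.1.** For continuous data the competitors include every test based on the two rank vectors, such as those of Hoeffding (1948), Blum et al. (1961) and Lin and Han (2023). Competitors may be randomized. They are compared with $\phi$ at its actual null rejection probability, which may be below $\alpha$.

## 3 Characterizing admissibility

Two further conditions on $h$ decide the question. The first is Gao and Li's condition for (P1).

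**(C3)** (Negative type.) $h(y,z)=\frac12\{\varphi(y,y)+\varphi(z,z)\}-\varphi(y,z)$ for a continuous positive-definite symmetric $\varphi$.

**(M)** (Metric.) $h(x,z)\le h(x,y)+h(y,z)$ for all $x,y,z\in[0,1]$.

Under (C1), condition (C3) holds if and only if $\sum_{i,j}\omega_i\omega_jh(y_i,y_j)\le0$ whenever $\sum_i\omega_i=0$ (Schoenberg, 1938).

**Theorem 1 (Necessary and sufficient condition for admissibility).** *Assume (C1) and (C2), and let $\phi_{n,\alpha}$ be either $\phi^{(h,F)}_{n,\alpha}$ or $\tilde\phi^{(h)}_{n,\alpha}$.*

*(i) If $h$ satisfies (C3) or (M), then $\phi_{n,\alpha}$ is admissible in $\mathcal P$ for all $n\ge2$ and $\alpha\in(0,1)$.*

*(ii) If $h$ satisfies neither, then for each $\alpha\in(0,1)$ and all sufficiently large $n$, one test dominates $\phi_{n,\alpha}$ in both $\mathcal P$ and $\mathcal P_c$. It has the same rejection probability under every independent law, and strictly greater power at every bivariate normal law with correlation $0<|\rho|<1$. For $\tilde\phi^{(h)}_{n,\alpha}$ it is a rank test.*

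**Remark 3.1.** Neither condition implies the other. The function $(y-z)^2$ satisfies (C3) but not (M). Conversely, the graph metric of $K_{2,3}$ is not of negative type, as the weights $(3,3,-2,-2,-2)$ show. Embed it isometrically in $\ell_\infty^5$ and pass a simple arc through the five points. The induced metric on $[0,1]$ satisfies (C1) and (M) but not (C3). So the normalization property (P1) guarantees admissibility in $\mathcal P$, but is not necessary for it.

**Remark 3.2.** We sketch why two different conditions appear. An improved test must move rejection probability from arrangements with small $S_h$ to arrangements with large $S_h$, without losing power anywhere.

If (C3) fails, there is a move on short strings of observations that preserves size, loses no power, and raises $S_h$ on average. If (M) fails, there is a move that loses no power and raises $S_h$ surely, but increases the size. Its price in size, per unit of $S_h$ gained, can be made arbitrarily low. We apply the first move to many strings and use the second to repair the rare outcomes in which $S_h$ has not risen enough. A final correction removes the exponentially small error in size.

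## 4 Continuous data and rank-based tests

A test is easier to dominate in $\mathcal P_c$ than in $\mathcal P$, because the competitor need not behave well at laws with atoms. Theorem 1(i) therefore does not settle the continuous case.

### 4.1 Admissible tests

For rank tests we use the following condition, which says that $h$ is a Bernstein function of the distance.

**(B)** $h(y,z)=\beta_0|y-z|+\int_{(0,\infty)}(1-e^{-t|y-z|})\,\nu(\mathrm dt)$ for some $\beta_0\ge0$ and some measure $\nu\ge 0$.

It holds for $|y-z|^\gamma$ with $0<\gamma\le1$, and for $1-e^{-\beta|y-z|}$ with $\beta>0$.

**Theorem 2 (Admissibility for continuous data).** *Assume (C1) and (C2), and let $n\ge2$ and $\alpha\in(0,1)$.*

*(i) Under (C3), $\phi^{(h,F)}_{n,\alpha}$ is admissible in $\mathcal P_c$.*

*(ii) Under (B), no rank test dominates $\tilde\phi^{(h)}_{n,\alpha}$ in $\mathcal P_c$.*

The proof also shows where a competitor must lose.

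**Corollary 1 (Chatterjee's test).** *Fix $n\ge2$, $\alpha\in(0,1)$ and $\varepsilon>0$. Let $\phi'$ be a rank test whose size in $\mathcal P_c$ is at most that of Chatterjee's test, and which differs from it on some permutation. Then $\phi'$ is strictly less powerful than Chatterjee's test at some dependent law on $[0,1]^2$ with density $1+u(x)g(y)$, where $\sup_{x,y}|u(x)g(y)|\le\varepsilon$.*

### 4.2 The critical exponent

**Theorem 3 (Inadmissibility for exponents above one).** *Let $h(y,z)=|y-z|^\gamma$ with $\gamma>1$, and let $\alpha\in(0,1)$. For all sufficiently large $n$, a rank test dominates $\tilde\phi^{(h)}_{n,\alpha}$ in $\mathcal P_c$.*

**Remark 4.1.** The case $\gamma=2$ is the one-sided rank von Neumann test of Bartels (1982), applied to $\mathbf Y$. For $1<\gamma\le2$, Theorems 1 and 3 together show that the improved test, however it is extended to tied data, does worse at some law with atoms.

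The table summarizes the results for $|y-z|^\gamma$. "Admissible" means for all $n$ and $\alpha$. "Dominated" means for each $\alpha$ and all large $n$.

| Test and model | $0<\gamma\le1$ | $1<\gamma\le2$ | $\gamma>2$ |
|---|---|---|---|
| Fixed $F$, in $\mathcal P$ or $\mathcal P_c$ | admissible | admissible | dominated |
| Rank-based, in $\mathcal P$ | admissible | admissible | dominated |
| Rank-based, in $\mathcal P_c$, among rank tests | admissible | dominated | dominated |

### 4.3 Other related works

The power analyses of Chatterjee's test that we know are asymptotic. Cao and Bickel (2020), Shi et al. (2022) and Bickel (2022) describe its lack of local power, and Auddy et al. (2024) find its detection threshold. Lin and Han (2023), Azadkia and Dette (2026) and Cai et al. (2026) construct tests with better thresholds along specified families of alternatives. Corollary 1 shows that, at any fixed $n$ and at equal size, such a gain by a rank test comes with a loss elsewhere.

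The closest finite-sample result we know is by Li (1997), who proves admissibility of the Wilcoxon, Kruskal–Wallis and related tests in nonparametric two-sample and one-way layout problems. Reduction to finite alphabets is a standard tool for nonparametric admissibility (Cohen and Kuo, 1985; Brown, 1988). Brown also shows that discrete and continuous models can give different answers.

Lemma A.1 uses the familiar idea of averaging local power over random alternatives (see Goeman et al., 2006). Appendix B was suggested by the use of exponential moments to compare convolution powers, as in Aubrun and Nechita (2009).

## 5 Discussion

In the model of all distributions, Theorem 1 determines which members of the Gao–Li family give admissible tests at every sample size. Our dominating tests are not practical proposals. We do not estimate the sample size they need or the power they gain, and the gain may be very small. Nor does inadmissibility of a test count against the coefficient as a descriptive measure.

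Three questions remain open. The first is whether (M) alone makes $\phi^{(h,F)}_{n,\alpha}$ admissible in $\mathcal P_c$. The second is to classify the rank-based tests in $\mathcal P_c$ for general $h$. The third is whether a competitor can gain uniformly by using the numerical values of the $X_i$.

## Appendix A. Proofs of admissibility

Breaking ties at random amounts to replacing $X$ by its distributional transform. This variable is uniform on $[0,1]$, and it is independent of $Y$ exactly when $X$ is. So we may always take $X$ uniform.

Let $\Sigma$ be a finite alphabet and $f=(f_y)_{y\in\Sigma}$ a family of nonnegative integrable functions on $\mathbb R$. For a word $w$ of length $m$, put

$$I_f(w)=\int_{x_1<\dots<x_m}\prod_{i=1}^m f_{w_i}(x_i)\,\mathrm dx .$$

If $f$ is the joint density of $(X,Y)$, then $\mathbb P(\mathbf Y=w)=n!\,I_f(w)$. The *class* of a word is the set of its rearrangements.

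Let $\phi$ be a test from Definition 1, let $\phi'$ satisfy the weak inequalities of Definition 2, and put $\psi=\phi'-\phi$. Every independent law is a total variation limit of dependent laws in the same model. Hence

$$\mathbb E_P\psi\ge0\ \text{ throughout the model, with equality under independence.}\tag{A.1}$$

Also $\psi\le0$ on $\{S_h<c_\alpha\}$ and $\psi\ge0$ on $\{S_h\ge c_\alpha\}$, where $S_h$ and $c_\alpha$ are evaluated at the scores. So for any finite measure $Q$,

$$\int\psi\,\mathrm dQ=0\ \text{ and }\ \int\psi\,(S_h-c_\alpha)\,\mathrm dQ\le0\quad\Longrightarrow\quad\psi=0\ \ Q\text{-a.e.}\tag{A.2}$$

Indeed, the second condition forces $\psi=0$ a.e. off $\{S_h=c_\alpha\}$, and on that set $\psi\ge0$.

Write $\mathbb E_\mu$ for expectation when $\mathbf Y\sim\mu^n$.

**Lemma A.1.** *Let $\psi$ be bounded with $\mathbb E_\mu\psi=0$, and let $\varepsilon>0$. Suppose $\mathbb E\psi\ge0$ under every law with density $1+u(x)g(y)$ relative to $\mathrm{Unif}[0,1]\otimes\mu$, where $\int g\,\mathrm d\mu=0$ and $\sup|u(x)g(y)|\le\varepsilon$. Then $\mathbb E_\mu[\psi\,S_k(\mathbf Y)]\le0$ for every bounded kernel $k(y,z)=\sum_l\{g_l(y)-g_l(z)\}^2$ with bounded Borel $g_l$.*

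*Proof.* By dominated convergence it suffices to treat one function $g$, which we may center. Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics independent of $\mathbf Y$. For bounded $u$, the polynomial

$$t\mapsto\mathbb E_\mu\Big[\psi\prod_i\{1+t\,u(U_{(i)})g(Y_{[i]})\}\Big]$$

vanishes at $0$ and is nonnegative near $0$. Its linear coefficient is therefore zero. The densities of the $U_{(i)}$ are linearly independent, so $\mathbb E_\mu[\psi\, g(Y_{[i]})]=0$ for every $i$. This holds for every bounded function in place of $g$, in particular for $g^2$.

The quadratic coefficient is nonnegative:

$$\sum_{i<j}b_{ij}\,\mathbb E[u(U_{(i)})u(U_{(j)})]\ge0,\qquad b_{ij}=\mathbb E_\mu[\psi\, g(Y_{[i]})g(Y_{[j]})].$$

Sum this over the indicators $u$ of $N$ equal subintervals of $[0,1]$. The probability that $U_{(i)}$ and $U_{(j)}$ share a subinterval is $n/(2N)+O(N^{-2})$ if $j=i+1$, and $O(N^{-2})$ otherwise. Letting $N\to\infty$ gives $\sum_ib_{i,i+1}\ge0$. Thus $\mathbb E_\mu[\psi S_k]=-2\sum_ib_{i,i+1}\le0$. ∎

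By Mercer's theorem, every $h$ satisfying (C3) has the form required of $k$.

**Proof of Theorem 1(i).** Suppose $\psi(\mathbf y)\neq0$ for some $\mathbf y$, and let $\Sigma=\{a_1,\dots,a_r\}$ be the set of its entries. By (A.1), homogeneity and continuity,

$$\sum_{w\in\Sigma^n}\psi(w)I_f(w)\ge0\quad\text{for all } f,\tag{A.3}$$

with equality when $f_y=t_y1_{[0,1]}$. Comparing coefficients in $(t_y)$ shows that $\psi$ sums to zero on each class.

Multiply $f_{a_j}$ by $t^{(n+1)^j}$. This multiplies $I_f$ by a different power of $t$ on each class. Among the classes on which $\psi\not\equiv0$, take the one with the highest power and let $t\to\infty$. Then (A.3) holds for the restriction $\psi^*$ of $\psi$ to this class. On the class, each letter has a fixed score and $c_\alpha$ is constant.

Under (C3), apply Lemma A.1 to $\psi^*$, with $\mu$ uniform on $\Sigma$ and $k$ equal to $h$ evaluated at these scores. Then (A.2) gives $\psi^*=0$, a contradiction.

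Under (M), choose $v$ with $\psi^*(v)<0$, and put $f_y=\sum_{j:v_j=y}1_{[j-1,j)}$. Then $I_f(v)>0$. If $I_f(w)>0$, then $w=(v_{j_1},\dots,v_{j_n})$ with $j_1\le\dots\le j_n$. For such $w$ in the class, the triangle inequality gives $S_h(w)\le S_h(v)<c_\alpha$, so $\psi^*(w)\le0$. Hence $\sum_w\psi^*(w)I_f(w)<0$, again a contradiction. ∎

We next record two identities. Let $V_1,\dots,V_n$ be i.i.d. uniform, and let $G\sim\mathrm{Gamma}(n+1)$ be independent of them. Condition on the ranks, and suppose those of $V_i$ and $V_j$ differ by $d$. Then $|V_i-V_j|\sim\mathrm{Beta}(d,n+1-d)$, so $G|V_i-V_j|\sim\mathrm{Gamma}(d)$. With $\lambda=e^t-1$, this gives

$$\mathbb E\big[|V_i-V_j|\,\big|\,\text{ranks}\big]=\frac d{n+1},\qquad \mathbb E\big[e^{-\lambda G|V_i-V_j|}\,\big|\,\text{ranks}\big]=e^{-td}.\tag{A.4}$$

**Proof of Theorem 2 and Corollary 1.** (i) Fix a continuous law $\mu$. By (A.1), $\mathbb E_{\mu'}\psi=0$ for all $\mu'\ll\mu$. By polarization, the symmetrization of $\psi$ has zero $\mu^n$-integral over every product set, so it vanishes $\mu^n$-a.e. Since $c_\alpha$ is symmetric, $\mathbb E_\mu[\psi c_\alpha]=0$. Lemma A.1 and (A.2) now give $\psi=0$ $\mu^n$-a.e. If $P$ has $Y$-marginal $\mu$, the law of $\mathbf Y$ is bounded by $n!\,\mu^n$, so $\mathbb E_P\psi=0$.

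(ii) Let $\psi$ depend only on the ranks and take $\mu$ uniform. Lemma A.1 applies to the kernels $|y-z|$ and $1-e^{-\beta|y-z|}$, which are of negative type. Put $\beta=\lambda G$, average over $G$ and use (A.4). This gives $\mathbb E_\mu[\psi\sum_ib(d_i)]\le0$ for $b(d)=d$ and for $b(d)=1-e^{-td}$, $t>0$, where the $d_i$ are the absolute differences of consecutive ranks. By (B), $\mathbb E_\mu[\psi S_h]\le0$. As $c_\alpha$ is constant, (A.2) shows that $\psi$ vanishes on every permutation.

Finally, suppose the test $\phi'$ of Corollary 1 loses no power at any of the laws named there. Then $\mathbb E_\mu\psi=0$ by continuity, so the hypotheses of Lemma A.1 hold. The argument for (ii) gives $\psi=0$ on every permutation, a contradiction. ∎

## Appendix B. An amplification principle

For a signed measure $M$ on a finite set, write $M(p)=\sum_wM(w)p(w)$ and $\|M\|=\sum_w|M(w)|$.

A *block* consists of a finite set $W$, a *cost* $s:W\to[0,\infty)$, and a set $\mathcal A$ of probability densities relative to the uniform law $\mathsf u$ on $W$, with $1\in\mathcal A$.

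- The block is *coercive* if some signed measure $\kappa$ has $\kappa(1)=0$ and $\kappa(p)\ge\|p-1\|_\infty^2$ for all $p\in\mathcal A$.
- It has a *drift* if some signed measure $\chi$ has $\chi(1)=0$, $\chi(s)>0$, and $\chi(p)\ge0$ for all $p\in\mathcal A$.

On a product of blocks, costs add. Write $A\succeq B$ if $A(p)\ge B(p)$ for all $p=\bigotimes_jp_j$ with $p_j\in\mathcal A_j$. This order is preserved by sums and, for nonnegative measures, by tensor products. Powers of measures denote tensor powers.

A *$\theta$-lift* is a pair of nonnegative measures $A_1\succeq B_1$ on a product of coercive blocks such that, for some $s_1$ and some $D>0$,

$$B_1(1)=1,\quad A_1(1)\le e^{\theta D},\quad s=s_1\text{ on }\operatorname{supp}B_1,\quad s\ge s_1+D\text{ on }\operatorname{supp}A_1 .$$

**Lemma B.1.** *Take a $\theta$-lift, a nonnegative measure $A$ on a product of blocks, and $t>0$. Put $L=\lceil t/D\rceil$. There is a nonnegative $A^\uparrow\succeq A\otimes B_1^L$ with $s\ge t+Ls_1$ on its support and*

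$$\|A^\uparrow-A\otimes B_1^L\|\le2e^{\theta D}A\big(e^{\theta(t-s)}\big).$$

*Proof.* Put $j(w)=\lceil(t-s(w))_+/D\rceil\le L$ and

$$A^\uparrow=\sum_wA(w)\,\delta_w\otimes A_1^{j(w)}\otimes B_1^{L-j(w)}.$$

The order and support claims are immediate. Only terms with $j(w)\ge1$ contribute to the difference, each by at most $2A(w)e^{\theta Dj(w)}$. ∎

**Proposition B.2.** *Suppose that some coercive block has a drift, and that a $\theta$-lift exists for every $\theta>0$. Then there is $\tau>0$ with the following property. For all large $k$ there are a signed measure $\Psi$ on a product of $K=O(k)$ blocks from a fixed finite list, and a number $s^*=O(k)$, such that:*

*(a) $\Psi(1)=0$;*

*(b) $\Psi(\bigotimes_j p_j)\ge0$ for all $p_j\in\mathcal A_j$, strictly if all $p_j$ are everywhere positive and some $p_j\ne1$;*

*(c) $s\ge s^*+\tau k$ where $\Psi>0$, and $s\le s^*-\tau k$ where $\Psi<0$.*

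*Proof.* **Step 1: separating the supports.** Scale the drift so that $A_0=\mathsf u+\chi$ is a probability measure. Then $A_0\succeq\mathsf u$. Put $\bar s=\mathsf u(s)$ and $\tau=\chi(s)/5$. Choose $\theta>0$ so small that $A_0(e^{\theta(\bar s+4\tau-s)})<1$, and fix a $\theta$-lift.

Apply Lemma B.1 to $A_0^k$ with $t=k(\bar s+4\tau)$, and call the result $A$. Let $B$ be the restriction of $\mathsf u^k$ to $\{s\le k(\bar s+\tau)\}$, tensored with $B_1^L$. Put $s^*=k(\bar s+\frac52\tau)+Ls_1$. Then $s\ge s^*+\frac32\tau k$ on the support of $A$, and $s\le s^*-\frac32\tau k$ on that of $B$. Set

$$\Delta=(A-A_0^k\otimes B_1^L)+(\mathsf u^k\otimes B_1^L-B).$$

Then $A-B\succeq\Delta\succeq0$ and $\Delta(1)=A(1)-B(1)$. By Lemma B.1 and Hoeffding's inequality, $\|\Delta\|$ and $|A(1)-1|$ are exponentially small in $k$.

**Step 2: the correction.** For a measure $M$ on the product and a signed measure $\rho$ on block $j$, let $M^{j\leftarrow\rho}$ be the product of $\rho$ with the marginal of $M$ on the other blocks. Since $1\in\mathcal A_j$, the map $M\mapsto M^{j\leftarrow\mathsf u}$ preserves $\succeq$.

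Put $\bar\Delta=\sum_j\Delta^{j\leftarrow\mathsf u}\succeq0$ and $t_0=\Delta(1)/A(1)$. The measure $\bar\Delta-t_0\sum_jA^{j\leftarrow\mathsf u}$ has total mass zero. Let $m_j$ be its $j$th marginal, and put $r_j=-t_0\mathsf u-m_j/A(1)$. Then all one-block marginals of

$$\Gamma=\bar\Delta+\sum_jA^{j\leftarrow r_j}$$

vanish. Both $\|\Gamma\|$ and $\max_j\|r_j\|$ are exponentially small.

Let $\kappa_j$ witness the coercivity of block $j$. Fix $\delta>0$, independent of $k$, with $\delta|\kappa_j|\le\mathsf u/2$ for all $j$. Define

$$\Psi=\sum_{j=1}^K\big(A^{j\leftarrow\mathsf u+\delta\kappa_j+r_j}-B^{j\leftarrow\mathsf u}\big).$$

Then $\Psi(1)=\Gamma(1)=0$. For large $k$, each $\mathsf u+\delta\kappa_j+r_j$ is nonnegative. Changing one block changes the cost by $O(1)$, so (c) holds.

**Step 3: positivity.** Let $p=\bigotimes_jp_j$, $d_j=\|p_j-1\|_\infty$ and $a_j=A^{j\leftarrow\mathsf u}(p)\ge0$. Let $i$ maximize $d_j$. We have

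$$\Psi(p)\ \ge\ \bar\Delta(p)+\sum_ja_j\{\delta d_j^2+r_j(p_j)\}\ =\ \Gamma(p)+\delta\sum_ja_jd_j^2.\tag{B.1}$$

Suppose $d_i\le1/K$. Then $|p-1-\sum_j(p_j-1)|\le(Kd_i)^2$ pointwise. As the marginals of $\Gamma$ vanish, $|\Gamma(p)|\le\|\Gamma\|K^2d_i^2$. Also $a_i\ge A(1)(1-1/K)^{K-1}\ge A(1)/e$. So $\Psi(p)\ge\delta d_i^2/4$ for large $k$.

Suppose instead that $d_i>1/K$. Let $N$ be the largest cardinality of a block. Then $p_j\le N$, so $|r_j(p_j)|\le\varepsilon_k$ with $\varepsilon_k$ exponentially small. In the middle expression of (B.1), $\bar\Delta(p)$ and the terms with $d_j>1/2$ are nonnegative. If $d_j\le1/2$, then $a_j\le2A(p)\le2Na_i$. Therefore

$$\Psi(p)\ge a_i\{\delta K^{-2}-(1+2NK)\varepsilon_k\}.$$

The bracket is positive for large $k$, and $a_i>0$ if $p$ is everywhere positive. This proves (b). ∎

## Appendix C. Proof of Theorem 1(ii)

Since (M) and (C3) fail, continuity provides a finite set $\Sigma\subset(0,1)$, letters $a,b,c\in\Sigma$, and weights $(\omega_y)_{y\in\Sigma}$ with

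$$D_0:=h(a,c)-h(a,b)-h(b,c)>0,\qquad\sum_y\omega_y=0,\qquad\sum_{y,z}\omega_y\omega_zh(y,z)>0 .$$

Fix a letter $o\in\Sigma$. A *word block* is a class $W$ of words in which every letter that occurs does so at least twice. Its cost is $s(w)=S_h(o\,w\,o)$. Its densities $p_f$ are the normalizations of the nonzero functions $I_f|_W$.

The law $p_f\mathsf u$ can be sampled as follows. For each occurrence of a letter $y$, draw an independent point from the c.d.f. $G_y$ with density proportional to $f_y$. Sort the points and read off their letters.

### C.1 Coercivity

Put $L_{yz}=\int(G_y-G_z)^2\,\mathrm dG_z$. Two points from $G_y$ and two from $G_z$ form the word $yyzz$ or $zzyy$ with probability

$$2\int\{(1-G_y)^2G_z+G_y^2(1-G_z)\}\,\mathrm dG_z=\tfrac13+2L_{yz},$$

an identity of Lehmann (1951). Hence $\sum_{y\ne z}L_{yz}=\kappa(p_f)$ for a signed measure $\kappa$ with $\kappa(1)=0$, the sum being over the letters of the block.

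Fix a letter $y_0$ of the block, and replace the laws of the points by $G_{y_0}$ one at a time. Given the other points, the positions of the current point that produce a prescribed word form a union of gaps between them. So each replacement changes the probability of that word by at most a bounded number of terms of the form

$$\int|G_y-G_{y_0}|\,\mathrm dG_z\le L_{yz}^{1/2}+L_{y_0z}^{1/2}.$$

Thus $\|p_f-1\|_\infty^2\le C_W\,\kappa(p_f)$ for a constant $C_W$, and every word block is coercive.

### C.2 Drift

Take two points $Z_y,Z_y'$ for each $y\in\Sigma$, and one more point $Z$ with letter $o$. There are $m=2|\Sigma|+1$ points. Put

$$T=\sum_{y,z}\omega_y\omega_z\,1\{Z_y<Z,\ Z_z'<Z\},\qquad\chi(w)=\mathsf u(w)\,\mathbb E[T\mid w].$$

Points with the same letter are exchangeable, so $\chi$ does not depend on $f$. We have $\chi(p_f)=\mathbb ET=\int(\sum_y\omega_yG_y)^2\,\mathrm dG_o\ge0$, and $\chi(1)=0$.

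To compute $\chi(s)=\mathbb E[Ts]$, put the points in uniformly random order. The cost is a linear combination of the indicators that a given point is first, that it is last, or that two given points are adjacent. If such an event involves none of the $Z_y$, or none of the $Z'_z$, then $T$ has conditional mean zero, by symmetry and $\sum_y\omega_y=0$.

The remaining events are that $Z_y$ and $Z_z'$ are adjacent, each of probability $2/m$. Given this event, the indicator indexed by $(y,z)$ in $T$ has mean $1/2$, and all the others have mean $1/3$. Therefore

$$\chi(s)=\frac1{3m}\sum_{y,z}\omega_y\omega_zh(y,z)>0 .$$

### C.3 Lifts

For $r\ge2$, consider the block containing the words $v_i=a\,b^i\,c\,a\,b^{r-i}\,c$, $0\le i\le r$. The words $v_1,\dots,v_{r-1}$ have a common cost $s_0$, while $v_0$ and $v_r$ cost $s_0+D_0$. Given the positions of the letters $a,c,a,c$, let $m_1,m_2$ be the integrals of $f_b$ over the two gaps from $a$ to $c$. The letters $b$ contribute the factor $m_1^im_2^{r-i}/\{i!(r-i)!\}$ to $I_f(v_i)$. Hence

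$$\sum_i\beta_i\binom rit^i(1-t)^{r-i}\ge0\ \text{ on }[0,1]\quad\Longrightarrow\quad\sum_i\beta_i\delta_{v_i}\succeq0.\tag{C.1}$$

The polynomial $(1-2t)^2$, with $r=2$, gives $\delta_{v_0}+\delta_{v_2}\succeq\delta_{v_1}$. This is a lift with $D=D_0$ and $e^{\theta D}=2$, which we call the basic lift.

To make $\theta$ small, use the Legendre polynomials $P_j$ and put

$$q_\ell(t)=\Big\{\ell^{-2}\sum_{j=0}^{\ell-1}(2j+1)P_j(1-2t)\Big\}^2 .$$

This has degree $r=2\ell-2$, and on $[0,1]$ it satisfies

$$0\le q_\ell\le1=q_\ell(0),\qquad\int_0^1q_\ell=\ell^{-2}.\tag{C.2}$$

Its coefficients in (C.1) have $\beta_0=1$, $\beta_r\ge0$ and $\sum_i\beta_i=\eta:=(2\ell-1)\ell^{-2}$. Take $\ell$ so large that $\eta\le1/4$. Let $\beta=\sum_i(\beta_i)_->0$, and set

$$A=\beta^{-1}\sum_i(\beta_i)_+\delta_{v_i},\qquad B=\beta^{-1}\sum_i(\beta_i)_-\delta_{v_i}.$$

Then $A\succeq B$, and $B$ is a probability measure with constant cost $s_0$. Moreover,

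$$A(1)=1+\eta/\beta,\qquad A\big(2^{(s_0-s)/D_0}\big)\le1+(\eta-\tfrac12)/\beta\le e^{-1/(4\beta)} .$$

Apply Lemma B.1 to $A^k$ with the basic lift and $t=ks_0+D'$, where $D'=kD_0/(4\beta)$. The error bound is at most $4(2/e)^{k/(4\beta)}\le4$. The resulting measure is $\succeq B^k\otimes B_1^L$, and its cost exceeds the constant cost of $B^k\otimes B_1^L$ by at least $D'$. Its mass is at most

$$e^{\eta k/\beta}+4=e^{4\eta D'/D_0}+4\le e^{5\eta D'/D_0}$$

for large $k$. Since $\eta\to0$ as $\ell\to\infty$, there is a $\theta$-lift for every $\theta>0$.

### C.4 The dominating test

Let $H=\max h$. Take $\Psi$ from Proposition B.2, with $k$ fixed and $\tau k>2H$. Identify a point $(u_1,\dots,u_K)$ of the product with the word $w=o\,u_1\,o\cdots o\,u_K\,o$, so that its cost is $S_h(w)$. All these words have the same length $m$ and the same letter counts $N_z\ge1$. Extend $\Psi$ by zero to other words.

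Given the positions of the separating letters, the integral $I_f(w)$ factorizes over the gaps between them. The $j$th factor is a nonnegative multiple of some $p_j\in\mathcal A_j$. Hence

$$\sum_w\Psi(w)I_f(w)\ge0.\tag{C.3}$$

Equality holds if the $f_z$ are multiples of one function. The inequality is strict if they are positive on a common interval, vanish outside it, and have strictly monotone ratios there. In that case every $p_j$ is positive, and $p_j\ne1$ by Lehmann's identity.

It remains to place these words on the two sides of the critical value. Put $C_h=\int_0^1\!\int_0^1h>0$.

**Lemma C.1.** *Consider vectors of length $n+o(n)$ with entries in $[0,1]$, whose empirical distributions converge to the uniform law. Then $c_\alpha=(C_h+o(1))n$, and the increasing arrangement has $S_h=o(n)$. Some arrangement has $S_h\ge(C'+o(1))n$, for a constant $C'>C_h$.*

*Proof.* Under a random permutation, $S_h$ has mean $(C_h+o(1))n$. Its variance is $O(n)$, since disjoint adjacent pairs have covariance $O(1/n)$. This proves the first claim. The second follows from uniform continuity of $h$.

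For the third, split the sorted entries into $J$ consecutive groups of equal size, leaving fewer than $J$ entries for the end. Shuffle each group, and visit the groups cyclically in a uniformly random order. The expected cost per step tends to the average of $h$ over the off-diagonal cells of the $J\times J$ grid. For large $J$ we have $h<C_h$ on the diagonal cells, so this average exceeds $C_h$. ∎

For large $n$, reserve for each $z\in\Sigma$ the run of $N_z$ consecutive integers starting at $\lceil nz\rceil$. Let $\sigma=(\sigma_{m+1},\dots,\sigma_n)$ be an ordering of the unreserved integers in $\{1,\dots,n\}$. The critical value $c_n=c_\alpha(w,\sigma/n)$ depends on neither $w$ nor $\sigma$. An adjacent transposition of $\sigma$ changes $S_h(o,\sigma/n)$ by at most $2H$. By Lemma C.1 we can therefore choose $\sigma$ with

$$|s^*+S_h(o,\sigma/n)-c_n|\le2H.\tag{C.4}$$

Let $\mathcal E$ be the event that $y_{m+1},\dots,y_n$ are distinct and in the same relative order as $\sigma$. For $\phi^{(h,F)}_{n,\alpha}$, require also that $|F(y_i)-\sigma_i/n|<\delta_n$ for $i>m$. Here $\delta_n\le1/n$ is so small that the modulus of continuity of $h$ at $\delta_n$ is $o(1/n)$.

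On $\mathcal E$, let $J_z$ be the open interval between the two $y_i$ whose integers $\sigma_i$ flank the run reserved for $z$. Define

$$\psi(\mathbf y)=\Psi(w)/\max|\Psi|\quad\text{if }\mathcal E\text{ holds and }y_i\in J_{w_i}\text{ for all }i\le m,$$

and $\psi(\mathbf y)=0$ otherwise. In the rank-based case, $\psi$ depends only on the ranks.

Where $\psi\ne0$, the first $m$ scores are within $O(1/n)$ of $w$. The other scores equal $\sigma_i/n$, or are within $\delta_n$ of it. So the cost of every permutation of the scores differs by $o(1)$, uniformly, from the cost of the same permutation of $(w,\sigma/n)$. The same is then true of the critical value. By (C.4), property (c) and $\tau k>2H$, for large $n$ the test $\phi_{n,\alpha}$ accepts where $\psi>0$ and rejects where $\psi<0$. Thus $\phi_{n,\alpha}+\psi$ is a test.

Finally, condition on the $n-m$ observations with the largest $X$-values. The other observations are an ordered i.i.d. sample from the law conditioned on $X<X_{(m+1)}$. On $\mathcal E$, the conditional mean of $\psi$ is therefore a positive multiple of the sum in (C.3), with

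$$f_z(x)=\mathbb P(Y\in J_z\mid X=x)\,1\{0<x<X_{(m+1)}\}.$$

So $\mathbb E_P\psi\ge0$ for all $P$, with equality under independence. For a normal law with $0<|\rho|<1$, the event $\mathcal E$ has positive probability. The ratios $f_z/f_{z'}$ are strictly monotone, because the conditional laws have strictly monotone likelihood ratio. Hence $\mathbb E_P\psi>0$. ∎

## Appendix D. Proof of Theorem 3

For $\gamma>2$, the points $0,\frac12,1$ show that (M) fails, and the weights $1,-2,1$ on them show that (C3) fails. Theorem 1(ii) then applies. Assume from now on that $1<\gamma\le2$.

A *permutation block* is the set of permutations of $\{1,\dots,m\}$, for some $m\ge6$, with cost

$$s(w)=\sum_{i=0}^m|w_{i+1}-w_i|^\gamma,\qquad w_0=0,\quad w_{m+1}=m+1.$$

Its densities are those of the rank vector of an i.i.d. sample $(U_i,V_i)_{i\le m}$, sorted by $U$, from an arbitrary copula $C$. Let $\Pi$ be the independence copula.

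### D.1 Coercivity and lifts

The quantity $L=\int(C-\Pi)^2\,\mathrm d(C+\Pi)$ is the sum of the functionals of Hoeffding (1948) and Blum et al. (1961). These are the expectations of rank statistics of five and six observations, respectively. So $L=\kappa(p)$ with $\kappa(1)=0$.

Replace the laws of the points by $\Pi$ one at a time. Given the other points, a prescribed permutation corresponds to a union of cells of the grid formed by their coordinates. Each replacement thus changes its probability by at most a constant times $\sum_{i,j}\mathbb E|C-\Pi|(U_i,V_j)$. Each $(U_i,V_j)$ has law $C$ or $\Pi$, so this is $O(L^{1/2})$. Hence the block is coercive.

For a lift, let $m=2j$ and consider permutations of the form

$$(1,\ \ast,\ m,\ 2,\ \ast,\ m-1,\ \dots).$$

The middle ranks $j$ and $j+1$ are distributed between the two slots $\ast$, and the remaining ranks follow in a fixed order. Let $B_1$ give weight $1/2$ to each of the two permutations with one middle rank in each slot. Let $A_1$ give weight $1/2$ to each of the four with both in the same slot.

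Given the other $m-2$ points, the slots are rectangles with masses $m_1$ and $m_2$. So $m_1^2+m_2^2\ge2m_1m_2$ gives $A_1\succeq B_1$. By symmetry the cost is constant on the support of $B_1$. On the support of $A_1$ it is larger by $(2^\gamma-2+o(1))j^\gamma$ as $j\to\infty$. Since $A_1(1)=2$, this gives a $\theta$-lift for every $\theta>0$.

### D.2 Drift

Let $\Phi\neq0$ be a polynomial of degree $r$ with $\Phi(0)=\Phi(1)=0$, and let $m=2r+2$. Expanding $\Phi'$ in the Bernstein basis gives a function $\zeta_1$ of the rank of $V_1$ among itself and $r-1$ auxiliary observations, with $\mathbb E[\zeta_1\mid V_1]=\Phi'(V_1)$. Define $\zeta_2$ likewise from $V_2$. The two auxiliary sets are disjoint subsets of $\{5,\dots,m\}$. Put

$$T=\operatorname{sgn}(U_1-U_3)\,\zeta_1\cdot\operatorname{sgn}(U_2-U_4)\,\zeta_2,\qquad\chi(w)=\mathsf u(w)\,\mathbb E[T\mid w].$$

By exchangeability, $\chi$ does not depend on $C$. Since $T$ is a product of two i.i.d. factors, $\chi(p)=\mathbb ET\ge0$. Under $\Pi$ the factors have mean zero, so $\chi(1)=0$.

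We compute $\chi(s)=\mathbb E[Ts]$ under $\Pi$. The product of the two signs has mean zero on the event that a given point is first or last. So the two end terms of $s$ contribute nothing. The product also has mean zero on the event that two given points are adjacent, unless one is in $\{1,3\}$ and the other in $\{2,4\}$. For the pair $\{1,2\}$, adjacency has probability $2/m$ and the conditional mean is $1/3$.

Now let $g$ be a bounded symmetric kernel. Since $\mathbb E\zeta_1=\mathbb E\zeta_2=0$, the expectation $\mathbb E[\zeta_1\zeta_2\,g(V_i,V_j)]$ vanishes for the other three pairs. Hence

$$\mathbb E\Big[T\sum_{i=1}^{m-1}g(V_{[i]},V_{[i+1]})\Big]=\frac2{3m}\iint\Phi'(u)\Phi'(v)g(u,v)\,\mathrm du\,\mathrm dv.\tag{D.1}$$

For a function $b$ of the rank difference $d$, put

$$\mathcal L(b)=\frac{3m}2\,\mathbb E\Big[T\sum_{i=1}^{m-1}b(|w_{i+1}-w_i|)\Big].$$

We need $\mathcal L(d^\gamma)>0$. Integration by parts gives $\iint\Phi'(u)\Phi'(v)|u-v|=-2\|\Phi\|_2^2$, and

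$$\iint\Phi'(u)\Phi'(v)e^{-\beta|u-v|}=2\beta\|\Phi\|_2^2-\beta^2\iint\Phi(u)\Phi(v)e^{-\beta|u-v|}\ \ge\ 2\beta\|\Phi\|_2^2-\beta^2\|\Phi\|_1^2 .$$

The left side is also nonnegative, because the kernel is positive definite.

Scale $\Phi$ so that $2(m+1)\|\Phi\|_2^2=1$, and set $\eta=(m+2)\|\Phi\|_1^2/(2\|\Phi\|_2^2)$. Combine the last formulas with (D.1) and with (A.4) at sample size $m$. We obtain $\mathcal L(1)=0$, $\mathcal L(d)=-1$, and $\mathcal L(e^{-td})\ge\max\{\lambda-\eta\lambda^2,0\}$, where $\lambda=e^t-1$. Therefore

$$\mathcal L(e^{-td}-1+td)\ge\max\{t^2/2-\eta\lambda^2,\ -t\}.\tag{D.2}$$

Dividing by $t^2/2$ and letting $t\to0$ gives $\mathcal L(d^2)\ge1-2\eta$. For $1<\gamma<2$, the function $d^\gamma$ is a positive multiple of

$$\int_0^\infty(e^{-td}-1+td)\,t^{-1-\gamma}\,\mathrm dt .$$

Choose $t_0$ with $\frac14\int_0^{t_0}t^{1-\gamma}\,\mathrm dt>\int_{t_0}^\infty t^{-\gamma}\,\mathrm dt$. If $\eta$ is small enough, then $\eta\lambda^2\le t^2/4$ on $[0,t_0]$, and (D.2) gives $\mathcal L(d^\gamma)>0$.

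In both cases it remains to make $\eta$ small; note that $\eta$ does not depend on the scaling of $\Phi$. Take $\Phi(t)=(1-t)\,q_\ell(t)\{1-q_\ell(t)\}$, of degree $r=4\ell-3$. By (C.2), $\|\Phi\|_1\le\ell^{-2}$. For $\ell\ge3$, $q_\ell$ equals $1/2$ somewhere in $[0,1/2]$, so $\|\Phi\|_\infty\ge1/8$. Markov's inequality $\|\Phi'\|_\infty\le2r^2\|\Phi\|_\infty$ shows that $\Phi\ge1/16$ on an interval of length $1/(4r^2)$. Thus $\eta=O(1/\ell)$, and the block has a drift for large $\ell$.

### D.3 The dominating test

Apply Proposition B.2 with $k=\lfloor n^{3/4}\rfloor$. Let $\oplus$ denote the direct sum of permutations, which places the second summand to the right of and above the first. Identify $(u_1,\dots,u_K)$ with

$$w=1\oplus u_1\oplus1\oplus\dots\oplus u_K\oplus1\oplus v,$$

where $v$ is a fixed permutation, chosen below, that brings the length to $n$. Put $\psi(w)=\Psi(u_1,\dots,u_K)/\max|\Psi|$, and $\psi=0$ on all other permutations.

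Fix the separating points and the points forming $v$. The points of block $j$ must lie in the rectangle spanned by two consecutive separating points. The law conditioned on that rectangle has continuous marginals. So the probability of $w$ is a nonnegative mixture of products $\prod_jp_j(u_j)$ with $p_j\in\mathcal A_j$. By (a) and (b), $\mathbb E_P\psi\ge0$ on $\mathcal P_c$, with equality under independence. The inequality is strict for a normal law with $0<|\rho|<1$, whose restriction to any rectangle is dependent and has a positive density.

Write $S(w)=\sum_i|w_{i+1}-w_i|^\gamma$, so that $S(w)=s(u_1,\dots,u_K)+S(1\oplus v)$. The test rejects when $S<c_n$, where $c_n=(C_h+o(1))n^{\gamma+1}$ by Lemma C.1. Let $N=\lceil n^{2/3}\rceil$ and take

$$v=(j,j-1,\dots,1,j+1,\dots,N)\oplus v',\qquad 1\le j<N.$$

Then $S(1\oplus v)=N+2(j^\gamma-1)+S(1\oplus v')$, and $v'$ has length $n-o(n)$.

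Exchanging two consecutive values in $v'$ changes its cost by $O(n^{\gamma-1})$, and such exchanges connect all permutations. By Lemma C.1, we can therefore choose $v'$ so that $c_n-s^*-N-S(1\oplus v')$ is nonnegative and $O(n^{\gamma-1})$. Some $j=O(n^{1/2})$ then makes $2(j^\gamma-1)$ equal to this remainder up to $O(n^{1/2})$. Thus

$$|s^*+S(1\oplus v)-c_n|=O(n^{1/2})=o(k).$$

By (c), for large $n$ the test accepts where $\psi>0$ and rejects where $\psi<0$. Hence $\tilde\phi^{(h)}_{n,\alpha}+\psi$ is a rank test that dominates it in $\mathcal P_c$. ∎

## References

Aubrun, G. and Nechita, I. (2009). Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Auddy, A., Deb, N. and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. *Bernoulli* 30.

Azadkia, M. and Dette, H. (2026). Kernel estimation of Chatterjee's dependence coefficient. arXiv:2602.14206.

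Bartels, R. (1982). The rank version of von Neumann's ratio test for randomness. *J. Amer. Statist. Assoc.* 77.

Bickel, P. J. (2022). Measures of independence and functional dependence. arXiv:2206.13663.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* 32.

Brown, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Ann. Statist.* 16.

Cai, L., Guo, X. and Zhu, L. (2026). Boundary effects and graph design in boosted Chatterjee rank tests. arXiv:2612.22324.

Cao, S. and Bickel, P. J. (2020). Correlations with tailored extremal properties. arXiv:2008.10177.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116.

Cohen, M. and Kuo, L. (1985). The admissibility of the empirical distribution function. *Ann. Statist.* 13.

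Gao, M. and Li, Q. (2024). A family of Chatterjee's correlation coefficients and their properties. arXiv:2403.17670.

Goeman, J. J., van de Geer, S. A. and van Houwelingen, H. C. (2006). Testing against a high dimensional alternative. *J. R. Stat. Soc. B* 68.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22.

Li, S.-C. (1997). The admissibility of some nonparametric tests. *J. Korean Statist. Soc.* 26.

Lin, Z. and Han, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika* 110.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.

Shi, H., Drton, M. and Han, F. (2022). On the power of Chatterjee's rank correlation. *Biometrika* 109.
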